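# Smoothing Method for Componentwise Accuracy: Linear Programs and Equilibrium Refinements in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods solve large zero-sum games and linear programs (LPs) up to an additive error. Such a guarantee says little about the parts of a problem where all quantities are small. In an extensive-form game these are the rarely reached information sets, which are the subject of equilibrium refinements. Refinements call for an error that is small in every constraint, relative to the terms of that constraint.

We show that this kind of accuracy can be reached in nearly linear time for arbitrary linear constraints. Consider a system $Mx\le b$ with $N$ nonzero coefficients of any sign and magnitude, in positive variables whose upper and lower bounds differ by a factor of at most $R$. Our deterministic algorithm uses $O(N\epsilon^{-2}\log^3(NR/\epsilon))$ operations. It either certifies infeasibility or finds $x$ with $Mx\le b+\epsilon(|M|x+|b|)$. To our knowledge, bounds of this kind were known only for special classes such as packing and covering programs.

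The same method solves zero-sum games on decision DAGs to relative accuracy at every node. On game trees it gives approximate extensive-form perfect and quasi-perfect equilibria. Its cost is nearly linear in the game size, polynomial in the depth, and independent of the chance and tremble probabilities. The refinement problem is P-hard even when each player moves once, so a polylogarithmic number of parallel gradient steps is unlikely to suffice.

## 1 Introduction

Large two-player zero-sum *extensive-form games* (EFGs) are usually solved by approximating a Nash equilibrium. The error of such an approximation weights each decision by the probability of reaching it. A very accurate solution can therefore play badly after an opponent's mistake or an unlikely chance event. *Extensive-form perfect equilibrium* (EFPE) [Selten, 1975] and *quasi-perfect equilibrium* (QPE) [van Damme, 1984] require good play at every information set.

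Exact refinements can be computed by linear programming [Miltersen and Sørensen, 2010; Farina and Gatti, 2017; Farina et al., 2018], which is expensive in large games. Kroer, Farina and Sandholm [2017] extended *first-order methods* (FOMs) to the game in which every action has probability at least $\xi$. Their bound on the saddle-point gap does not depend on $\xi$. In their experiments they measure refinement by the largest conditional regret at any information set. However, a gap of $\tau$ only bounds the conditional regret at $I$ by $\tau/\Pr(I)$. With $D$ moves per player, $\Pr(I)$ can be as small as $\xi^{2D}$ times a chance probability. They also leave QPE open. Other iterative methods for refinements are given by Farina et al. [2017], Bernasconi et al. [2024], Ren et al. [2025] and Konicki et al. [2026].

The obstacle is not specific to games. Realization probabilities and counterfactual values are LP variables that span many orders of magnitude, and the relevant magnitudes are not known in advance. Each constraint must be satisfied relative to the size of its own terms. Numerical analysts call this a small *componentwise backward error* [Oettli and Prager, 1964]. If the variables range over a factor $R$, obtaining it from an additive guarantee costs a factor polynomial in $R$. For packing and covering LPs, multiplicative accuracy is available in nearly linear time [Young, 2014; Allen-Zhu and Orecchia, 2015], following Luby and Nisan [1993]. Those methods need the coefficients of each constraint to share a sign, which excludes flow conservation and Bellman inequalities.

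In this paper we remove the restriction on signs. Our main result (Theorem 4) solves any bilinear saddle-point problem over positive boxes to componentwise relative accuracy. The cost is nearly linear in the number of nonzeros, polylogarithmic in $R$, and independent of the matrix entries. We apply it to general linear systems (Theorem 5), to games whose strategy spaces are DAGs (Theorem 6), and to EFPE and QPE (Theorem 7). Theorem 8 shows that some sequential work is needed unless $\mathrm{NC}=\mathrm{P}$.

The method has three parts. A smoothing that perturbs exponents makes the problem well conditioned near every point, in a metric that depends on the point. Cheap single-coordinate steps, which only increase variables, turn this local property into global linear convergence. Overlapping windows of scales then remove the dependence on the matrix entries.

Several ingredients have precedents. Regularizers weighted by the other player's variables appear in Sherman [2017] and Liu et al. [2024]. Sha et al. [2007] use ratios of the positive and negative parts of a gradient, and Awerbuch and Khandekar [2008] use small multiplicative steps. Our global step is a damped best response, as in Hofbauer and Sorin [2006]. Lazy maintenance of increasing sums is standard for packing LPs [Young, 2014].

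## 2 Preliminaries

We count arithmetic operations, comparisons, exponentials and logarithms of real numbers at unit cost. Throughout, $0<\epsilon\le1$. For a matrix $A$, we write $A^+$ and $A^-$ for its entrywise positive and negative parts, so $A=A^+-A^-$ and $|A|=A^++A^-$. Two positive numbers are *within a factor* $c$ if their ratio lies in $[1/c,c]$.

### 2.1 Perturbations and Conditional Regret

Let $\Gamma$ be a two-player zero-sum EFG with perfect recall and positive chance probabilities. At each leaf, Player 1 pays Player 2 an amount in $[0,1]$. A *perturbation* is a function $l(I,a)\ge0$ with $L_I=\sum_a l(I,a)<1$ at each information set $I$. In the game $\Gamma_l$, action $a$ must have probability at least $l(I,a)$ at $I$. EFPEs are the limits of equilibria of $\Gamma_l$ as a positive $l$ vanishes. We also allow $l=0$.

A fully mixed profile determines beliefs by Bayes' rule. The *conditional regret* at $I$ is the most that the acting player can gain, conditional on reaching $I$, by changing her strategy within $\Gamma_l$ at $I$ and at all her later information sets.

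### 2.2 Bilinear Saddle-Point Problems and Relative Accuracy

We study
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \langle x,Ay\rangle, \tag{1}$$
where $\mathcal X$ and $\mathcal Y$ are products of closed intervals in $(0,\infty)$. We call the endpoints of a variable's interval its *floor* and *ceiling*. They may coincide, which allows linear terms in (1). The *range* $R$ is the largest ratio of a ceiling to its floor. The matrix has $N$ nonzeros, and we discard zero rows and columns.

**Definition 1.** A pair $(x,y)\in\mathcal X\times\mathcal Y$ is an *$\epsilon$-relative saddle point* if the following hold.

- **(R1)** If $(Ay)_i>\epsilon(|A|y)_i$, then $x_i$ is at its floor. If $(Ay)_i<-\epsilon(|A|y)_i$, then $x_i$ is at its ceiling. The same holds for each $y_j$, with $-A^\top x$ and $|A|^\top x$ in place of $Ay$ and $|A|y$.
- **(R2)** For all $(x',y')\in\mathcal X\times\mathcal Y$,
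$$\langle x,Ay'\rangle-\langle x',Ay\rangle\le\epsilon\big(\langle x,|A|y'\rangle+\langle x',|A|y\rangle\big).$$

Condition (R1) applies to every variable, however little it contributes to the objective. Both conditions are invariant under positive rescaling of the variables.

### 2.3 Decision DAGs

We describe strategy spaces by flows of the kind used for dynamic programs by Martin et al. [1990].

**Definition 2.** A *decision DAG* of depth $D$ has nodes $h$, each with a level $d(h)\in\{1,\dots,D\}$ and its own nonempty set of actions $E_h$. It also has weights $B_{eh'}\ge0$ from actions to nodes. If $e\in E_h$ and $B_{eh'}>0$, then $d(h')>d(h)$. There is a root at level 1, and every other node has a positive incoming weight.

For a vector $x$ indexed by actions, put
$$\mathrm{in}_h(x)=\mathbf 1[h\text{ is the root}]+\sum_eB_{eh}x_e,\qquad \mathrm{out}_h(x)=\sum_{e\in E_h}x_e .$$
A *policy* $\sigma$ gives a distribution on each $E_h$. Its *flow* is defined by $x_e=\sigma(e)\,\mathrm{in}_h(x)$ for $e\in E_h$. Treeplexes, finite-horizon Markov decision processes, path polytopes of acyclic graphs, and team belief DAGs [Zhang et al., 2023] all have this form. A decision DAG can be exponentially smaller than the tree it represents.

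A *DAG game* consists of two decision DAGs and a matrix $C\ge0$. With flows $x$ and $y$, Player 1 pays $\langle x,Cy\rangle$. We assume that every action has a positive outgoing weight or a positive entry of $C$. The *size* of the game is the total number of nodes, actions and nonzero entries.

Against a flow $y$, the values of a policy of Player 1 are
$$Q_e=(Cy)_e+\sum_{h'}B_{eh'}V_{h'},\qquad V_h=\sum_{e\in E_h}\sigma(e)Q_e .$$
Replacing the average by a minimum gives the optimal values. Player 2's values are defined in the same way, with $C^\top x$ and a maximum. All values are positive against a positive flow.

## 3 Smoothing for Relative Accuracy

Set
$$\Lambda=\max\{\ln R,\ \ln(100N/\epsilon)\},\qquad \lambda=e^{-\Lambda},\qquad \alpha=\frac{\epsilon}{10\Lambda},\qquad \eta=\frac{\alpha^2}{30}.$$
Then $\Lambda\ge4$, $N\lambda\le\epsilon/100$ and $\lambda^2\le\alpha\le1/40$. After dividing each variable by its ceiling and rescaling $A$ accordingly, we may assume that all intervals lie in $[\lambda,1]$.

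### 3.1 The Smoothed Problem

We replace the bilinear objective by
$$F(x,y)=\sum_{i,j}\Big(A^+_{ij}\,x_i^{1+\alpha}y_j^{1-\alpha}-A^-_{ij}\,x_i^{1-\alpha}y_j^{1+\alpha}\Big).$$
This function is separable and convex in $x$, and separable and concave in $y$. Its $(i,j)$ term equals $A_{ij}x_iy_j(x_i/y_j)^{\pm\alpha}$, and has absolute value between $\lambda^2|A_{ij}|$ and $|A_{ij}|$.

The smoothed best responses have closed forms. Define the column sums and row sums
$$P_j=\sum_iA^+_{ij}x_i^{1+\alpha},\quad Q_j=\sum_iA^-_{ij}x_i^{1-\alpha},\quad S_i=\sum_jA^+_{ij}y_j^{1-\alpha},\quad T_i=\sum_jA^-_{ij}y_j^{1+\alpha}.$$
With $\kappa=(1-\alpha)/(1+\alpha)$, the responses are
$$y_\alpha(x)_j=\mathrm{clip}\big((\kappa P_j/Q_j)^{1/(2\alpha)}\big),\qquad x_\alpha(y)_i=\mathrm{clip}\big((\kappa T_i/S_i)^{1/(2\alpha)}\big). \tag{2}$$
Here clip projects onto the variable's interval, and a zero denominator gives the ceiling. We write
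$$f(x)=\max_{y\in\mathcal Y}F(x,y),\qquad f^*=\min_{x\in\mathcal X}f(x),\qquad \mathrm{Gap}(x,y)=f(x)-\min_{x'\in\mathcal X}F(x',y).$$
Note that $\mathrm{Gap}(x,y)\ge f(x)-f^*$.

**Lemma 1.**

(a) Let $h(r)=pr^{1+\alpha}-qr^{1-\alpha}$ with $p,q\ge0$. If $r,s\in(0,2]$ and $h'(s)(r-s)\ge0$, then $h(r)-h(s)\ge\frac\alpha5(p+q)(r-s)^2$.

(b) For $r\in[\frac12,2]$, we have $|r^{1\pm\alpha}-1|\le1.2\,|r-1|$.

(c) If $x$ and $x'$ are coordinatewise within a factor $e^t$, then $y_\alpha(x)$ and $y_\alpha(x')$ are coordinatewise within a factor $e^{t/\alpha}$. The same holds for $x_\alpha$.

*Proof.* On $(0,2]$,
$$h''(r)=\alpha(1+\alpha)pr^{\alpha-1}+\alpha(1-\alpha)qr^{-\alpha-1}\ge\tfrac25\alpha(p+q),$$
which gives (a). Part (b) follows by bounding the derivative. For (c), $\ln(P_j/Q_j)$ changes by at most $(1+\alpha)t+(1-\alpha)t=2t$, and clipping does not increase distances between logarithms. If one of the two sums is empty, the response is constant. ∎

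The next lemma shows that a damped step toward the best response makes progress, as long as the target is at most twice the current point. The target may be arbitrarily far below the current point.

**Lemma 2.** Let $x\in\mathcal X$, $y=y_\alpha(x)$ and $r_i=x_\alpha(y)_i/x_i$. For each $i$, let $s_i$ lie between $1$ and $r_i$, with $s_i\le2$. Put
$$x'_i=x_i\big(1+\eta(s_i-1)\big),\qquad \Delta=F(x,y)-F\big((s_ix_i)_i,\,y\big).$$
Then $x'\in\mathcal X$, $\Delta\ge0$, and $f(x')\le f(x)-\frac\eta2\Delta$.

*Proof.* Each $x'_i$ lies between $x_i$ and $x_\alpha(y)_i$, so $x'\in\mathcal X$. Let $t_{ij}$ be the absolute value of the $(i,j)$ term of $F(x,y)$. Put $w_i=\sum_jt_{ij}$, $v_j=\sum_it_{ij}$ and $d_i=\eta(s_i-1)$, so that $|d_i|\le\eta$.

When $x_i$ is multiplied by $r$, row $i$ contributes a function $h_i(r)$ of the form in Lemma 1(a), with $p+q=w_i$. Its feasible minimizer is $r_i$. Since $s_i$ lies between $1$ and $r_i$, we have $h_i'(s_i)(1-s_i)\ge0$. Lemma 1(a) and convexity give, respectively,
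$$\Delta\ge\frac\alpha5\sum_iw_i(s_i-1)^2,\qquad F(x',y)\le f(x)-\eta\Delta. \tag{3}$$

It remains to bound the maximizer's gain from responding to $x'$. Fix a column $j$. When $y_j$ is multiplied by $\rho$, the column contributes
$$G(\rho)=p\rho^{1-\alpha}-q\rho^{1+\alpha}\ \text{ at }x,\qquad \tilde G(\rho)=\tilde p\rho^{1-\alpha}-\tilde q\rho^{1+\alpha}\ \text{ at }x'.$$
Here $p+q=v_j$. By Lemma 1(b),
$$|\tilde p-p|+|\tilde q-q|\le e_j:=1.2\sum_it_{ij}|d_i|.$$
Let $\rho=y_\alpha(x')_j/y_j$. Lemma 1(c) gives $|\ln\rho|\le2\eta/\alpha$, so $\rho\in[\frac12,2]$. The feasible maximizer of $G$ is $1$. We apply Lemma 1(a) to $-G$, then Lemma 1(b), then maximize the resulting quadratic, and finally use Cauchy–Schwarz:
$$\tilde G(\rho)-\tilde G(1)\le-\frac{\alpha v_j}5(\rho-1)^2+1.2\,e_j|\rho-1|\le\frac{1.8\,e_j^2}{\alpha v_j}\le\frac3\alpha\sum_it_{ij}d_i^2 .$$
Summing over $j$ and using (3),
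$$f(x')\le F(x',y)+\frac3\alpha\sum_iw_id_i^2\le f(x)-\eta\Delta+\frac{15\eta^2}{\alpha^2}\Delta=f(x)-\frac\eta2\Delta .\qquad∎$$

### 3.2 Linear Convergence

If all $r_i\le2$, we can take $s=r$. Then $\Delta=\mathrm{Gap}(x,y)$, and one step contracts $f-f^*$. Otherwise we first raise the offending coordinates one at a time. Such a *catch-up step* may improve $f$ by almost nothing. However, catch-up steps only move upward, and only the contracting steps move downward. This bounds their number.

To make catch-up steps cheap, we keep stored copies $\tilde P_j,\tilde Q_j$ of the column sums. We also keep the vector $\tilde y$ obtained from these copies by (2), and the row sums of $\tilde y$. To *refresh* column $j$ means to set $(\tilde P_j,\tilde Q_j)=(P_j,Q_j)$, recompute $\tilde y_j$, and update the row sums that contain it.

> **Algorithm 1.** Input: $A$, intervals in $[\lambda,1]$, and $\gamma\in(0,1)$. Let $\|A\|=\sum_{i,j}|A_{ij}|$. Start from any $x\in\mathcal X$ and repeat the following round.
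>
> 1. Compute all column sums and refresh all columns.
> 2. While some $i$ has $x_\alpha(\tilde y)_i\ge\frac32x_i$:
>    - multiply $x_i$ by $1+\eta/4$, and update the sums $P_j,Q_j$ that contain it;
>    - refresh each of these columns for which $P_j>e^\eta\tilde P_j$ or $Q_j>e^\eta\tilde Q_j$.
> 3. Compute $y=y_\alpha(x)$. If $\mathrm{Gap}(x,y)\le\gamma\|A\|$, return $(x,y)$.
> 4. Set $x\leftarrow x+\eta\,(x_\alpha(y)-x)$.

**Theorem 3.** Algorithm 1 returns after $O\big(N(\Lambda+\ln(1/\gamma))/\alpha^2\big)$ operations.

*Proof.* Whenever the test in step 2 is made, $\tilde P_j\le P_j\le e^\eta\tilde P_j$, and likewise for $Q_j$. By (2), $\tilde y$ is within a factor $e^{\eta/(2\alpha)}$ of $y_\alpha(x)$. By Lemma 1(c), $x_\alpha(\tilde y)_i/x_i$ is then within a factor $e^{\eta/(2\alpha^2)}=e^{1/60}$ of the ratio $r_i$ in Lemma 2.

A coordinate selected in step 2 therefore has $r_i\ge5/4$. Apply Lemma 2 with $s_i=5/4$ and all other entries of $s$ equal to 1. It shows that the catch-up step is feasible and does not increase $f$.

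When step 2 ends, all $r_i\le2$. By Lemma 2, step 4 decreases $f$ by at least $\frac\eta2\mathrm{Gap}(x,y)\ge\frac\eta2(f(x)-f^*)$. Since $|F|\le\|A\|$, after $k$ executions of step 4 we have
$$f(x)-f^*\le2\|A\|(1-\eta/2)^k .$$
Each execution also decreases $f$ by more than $\frac\eta2\gamma\|A\|$, because the test in step 3 failed. The number of rounds is therefore
$$J=O\big(\eta^{-1}\ln(4/(\eta\gamma))\big)=O\big(\eta^{-1}(\Lambda+\ln(1/\gamma))\big).$$
Steps 1, 3 and 4 cost $O(N)$ per round.

Now fix a row $i$. Each of its catch-up steps raises $\ln x_i$ by at least $\eta/5$. Each execution of step 4 lowers $\ln x_i$ by at most $2\eta$. Since $\ln x_i\in[-\Lambda,0]$, the row has at most $5(\Lambda+2\eta J)/\eta$ catch-up steps in the whole run.

Next fix a column $j$, and consider whichever of $P_j,Q_j$ are nonempty sums. The logarithm of each stays in an interval of length at most $2\Lambda$. It does not decrease during step 2, and it falls by at most $3\eta$ in step 4. A refresh in step 2 requires one of these logarithms to have risen by more than $\eta$ since the previous refresh. The column therefore has at most $2(2\Lambda+3\eta J)/\eta$ such refreshes.

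We keep the rows that pass the test of step 2 in a doubly linked list. A catch-up step or a refresh, including the list updates, takes time proportional to the number of nonzeros in its row or column. The total cost is $O(N(J+\Lambda/\eta))$. ∎

### 3.3 Removing the Dependence on the Matrix Entries

Theorem 3 would already give (R1) if we took $\gamma$ small compared with the ratio of the smallest to the largest entry of $|A|$. We now avoid any dependence on that ratio.

**Theorem 4.** For every real matrix $A$ with $N$ nonzeros and all boxes of range $R$, an $\epsilon$-relative saddle point of (1) can be computed deterministically in
$$O\big(N\epsilon^{-2}\log^3(2NR/\epsilon)\big)$$
operations.

*Proof.* Write $z=(x,y)$. The *scale* $s_v$ of a variable $v$ is the largest entry of $|A|$ in its row or column.

*Construction.* We partition the variables into bands $k=0,1,\dots$. Let $\theta_k$ be the largest scale among the variables not in earlier bands. Among these remaining variables, *band* $k$ consists of those with scale greater than $\lambda^{20}\theta_k$, and *window* $k$ consists of those with scale greater than $\lambda^{40}\theta_k$. Since $\theta_{k+1}\le\lambda^{20}\theta_k$, window $k$ is contained in bands $k$ and $k+1$.

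Start from any feasible $z$. For each $k$ in turn, fix the variables outside window $k$ at their current values. Discard the entries of $A$ with no variable in the window, since they contribute a constant to $F$. Run Algorithm 1 on what remains, with the same $\alpha$ and with $\gamma=\lambda^{40}$. Let $z^k$ be the resulting full vector. All retained entries have absolute value at most $\theta_k$, so the gap of $z^k$ in the window problem is at most
$$g_k=N\lambda^{40}\theta_k .$$
For each $v$ in band $k$, let $\hat z_v$ be its smoothed best response (2) to $z^k$. We output $\hat z=(\hat x,\hat y)$. From now on $z$ denotes the last $z^k$. It agrees with $z^k$ on bands $0,\dots,k$.

Each variable is in at most two windows, so each entry is retained at most four times. By Theorem 3 the total cost, including sorting the scales, is $O(N\Lambda/\alpha^2)=O(N\Lambda^3/\epsilon^2)$.

*Stability.* Throughout the boxes, the second derivative of $F$ in variable $v$ has absolute value at least $\mu_v=\alpha\lambda^2s_v/2$. If $s_v\ge\lambda^{22}\theta_k$, then
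$$16g_k/\mu_v\le32N\lambda^{16}/\alpha\le\alpha^2\lambda^2. \tag{4}$$
Two numbers in $[\lambda,1]$ at distance at most $\alpha\lambda$ are within a factor $e^\alpha$.

For $v$ in band $k$, the deviation from $z_v$ to $\hat z_v$ gains at least $\mu_v(\hat z_v-z_v)^2/2$ at $z^k$. This gain is at most $g_k$. By (4),
$$\hat z_v\text{ and }z_v\text{ are within a factor }e^\alpha\text{ for every }v. \tag{5}$$

We next claim that
$$z_v\text{ and }z^k_v\text{ are within a factor }e^\alpha\text{ whenever }s_v\ge\lambda^{22}\theta_k. \tag{6}$$
This is immediate for bands $0,\dots,k$. Any other such $v$ belongs to the set $W$ of variables in window $k$ but not in band $k$. It is then in band $k+1$, so $z_v=z_v^{k+1}$.

Consider the problem in which only $W$ is free and all other variables are fixed at $z^k$. The restriction of $z^k$ to $W$ has gap at most $g_k$ in this problem. Outside $W$, the vectors $z^k$ and $z^{k+1}$ differ only in variables of scale at most $\lambda^{40}\theta_k$. Changing these variables alters $F$ by at most $g_k$. So the restriction of $z^{k+1}$ to $W$ has gap at most $g_{k+1}+2g_k\le3g_k$.

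Call the two restrictions $(x^1,y^1)$ and $(x^2,y^2)$, and let $(\bar x,\bar y)$ be their midpoint. Strong convexity and concavity give
$$4g_k\ge F(x^1,\bar y)+F(x^2,\bar y)-F(\bar x,y^1)-F(\bar x,y^2)\ge\sum_{v\in W}\frac{\mu_v}4\big(z^k_v-z_v^{k+1}\big)^2 .$$
Together with (4), this proves (6).

*Condition (R1).* Let row $i$ be in band $k$, and let $y^k$ be the $y$-part of $z^k$. The derivative of $F(\cdot,y^k)$ in $x_i$, evaluated at $\hat x_i$, is
$$\partial_i=\sum_jA_{ij}\,y^k_j\,c_{ij},\qquad c_{ij}=(1\pm\alpha)(\hat x_i/y^k_j)^{\pm\alpha},$$
where the sign is that of $A_{ij}$. Thus $|\ln c_{ij}|\le\alpha\Lambda+2\alpha$.

Suppose first that column $j$ has scale at least $\lambda^2s_i$. By (5) and (6), $y_j^kc_{ij}$ is within a factor $e^{\alpha\Lambda+4\alpha}\le e^{\epsilon/5}\le1+\epsilon/4$ of $\hat y_j$.

For every other column, $|A_{ij}|<\lambda^2s_i$. Replacing $y^k_jc_{ij}$ by $\hat y_j$ in all these columns changes the sum by at most $2N\lambda^2s_i\le\frac\epsilon4\lambda s_i\le\frac\epsilon4(|A|\hat y)_i$. Hence
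$$|\partial_i-(A\hat y)_i|\le\tfrac\epsilon2(|A|\hat y)_i .$$
If $(A\hat y)_i>\epsilon(|A|\hat y)_i$, then $\partial_i>0$. Since $\hat x_i$ is a minimizer over its interval, it is at its floor. The opposite sign and the columns are handled in the same way.

*Condition (R2).* Take any feasible $x',y'$, and write $z=(x,y)$. In both $(x,y')$ and $(x',y)$, replace all coordinates outside band 0 by those of $z^0$. This changes each value of $F$ by at most $N\lambda^{20}\theta_0$. The resulting points are unilateral deviations from $z^0$ inside window 0. Therefore
$$F(x,y')-F(x',y)\le3N\lambda^{20}\theta_0\le\tfrac\epsilon2\lambda^2\theta_0\le\tfrac\epsilon2\langle x',|A|\hat y\rangle .$$
By (5) and a term-by-term comparison,
$$|F(x,y')-\langle\hat x,Ay'\rangle|\le\tfrac\epsilon4\langle\hat x,|A|y'\rangle,\qquad |F(x',y)-\langle x',A\hat y\rangle|\le\tfrac\epsilon4\langle x',|A|\hat y\rangle .$$
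These three inequalities give (R2). ∎

## 4 Linear Programs

We first apply condition (R2) to the Lagrangian of a slightly relaxed system.

**Theorem 5.** Let $Mx\le b$ be a system with $N$ nonzero real coefficients, and let $\mathcal X$ be a positive box of range $R$. In $O\big(N\epsilon^{-2}\log^3(2NR/\epsilon)\big)$ operations one can compute either

- a point $x\in\mathcal X$ with $Mx\le b+\epsilon(|M|x+|b|)$, or
- a vector $y\ge0$ with $\langle y,Mx'-b\rangle>0$ for all $x'\in\mathcal X$, which proves that the system has no solution in $\mathcal X$.

*Proof.* Append to $x$ a coordinate fixed at 1, and let $\bar M=[M,-b]$. Discard zero rows, and let $m$ be the number of remaining rows. Put
$$\theta=\epsilon/6,\qquad G=\bar M-2\theta|\bar M|.$$
Then $|G|\le2|\bar M|$, so $G+\theta|G|\le\bar M$ entrywise.

Let $u$ be the vector of ceilings, $\beta_j=(|G|u)_j$ and $U=2mR/\theta$. Give $y_j$ the interval $[1/\beta_j,\,U/\beta_j]$. Use Theorem 4 to compute a $\theta$-relative saddle point $(x,y)$ for $A=G^\top$. The range is at most $U$, so the cost is as claimed.

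If $Gx\le2\theta|G|x$, then $\bar Mx\le6\theta|\bar M|x$. This is the first alternative.

Otherwise let $c=(G-\theta|G|)x$. Some row $j$ has $c_j>\theta(|G|x)_j\ge\theta\beta_j/R$, and every row $k$ has $c_k\ge-2\beta_k$. Let $y'$ be at its ceiling in coordinate $j$ and at its floor elsewhere. Then $\langle y',c\rangle>2m-2(m-1)>0$. By (R2), every $x'\in\mathcal X$ satisfies
$$0<\langle y',(G-\theta|G|)x\rangle\le\langle y,(G+\theta|G|)x'\rangle\le\langle y,\bar Mx'\rangle .$$
This is the second alternative. ∎

In the first case, $x$ exactly satisfies a system in which each coefficient has changed by a fraction at most $\epsilon$ and all zeros are preserved. This is a backward error guarantee, so for an ill-conditioned system $x$ may be far from every exact solution. A bound on an objective can be included as one more row.

For bounds $0\le x\le u$, choose $\tau\in(0,1)$, use the floors $\tau u$, and replace $b$ by $b+\tau M^+u$. Raising a feasible point to these floors keeps it feasible, and the cost depends only polylogarithmically on $1/\tau$. The added term vanishes on covering rows. For mixed packing and covering programs, Theorem 5 thus recovers the usual multiplicative guarantee, with more logarithmic factors than specialized methods.

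## 5 Equilibrium Refinements

We now apply condition (R1) to the Lagrangian of a DAG game. On trees this is the Lagrangian of the sequence-form LP [von Stengel, 1996]. The floors below decrease geometrically with the level, as in the QPE polytope of Miltersen and Sørensen [2010].

**Theorem 6.** Consider a DAG game of size $N$ and depth $D\le N$, and let $\zeta\in(0,1]$. In
$$O\big(ND^5\epsilon^{-2}\log^3(N/(\epsilon\zeta))\big)$$
operations one can compute fully mixed policies for both players, and a nonempty set of *approved* actions at each node, such that:

(a) at each node, the actions that are not approved have total probability at most $\zeta$;

(b) against the opponent's computed policy, every policy that uses only approved actions has value within a factor $1+\epsilon$ of the optimal value at every node.

*Proof.* Introduce a variable $v_h$ for each node of Player 1 and a variable $w_k$ for each node of Player 2. Consider
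$$\min_{x,w}\ \max_{y,v}\ \ \langle x,Cy\rangle+\sum_hv_h\big(\mathrm{in}_h(x)-\mathrm{out}_h(x)\big)+\sum_kw_k\big(\mathrm{in}_k(y)-\mathrm{out}_k(y)\big).$$
With one extra variable fixed at 1 on each side, this has the form (1) with $O(N)$ nonzeros.

Let $\bar x,\bar y$ be the flows of the uniform policies. Let $\bar v,\bar w$ be the optimal node values against these flows, and $\bar Q_e$ the corresponding action values. Put $K=4N/\zeta$. For a node $h$ at level $d$ and $e\in E_h$, use the intervals
$$x_e/\bar x_e\in[K^{-d},K^d],\qquad v_h/\bar v_h\in[K^{-(2D+1-d)},K^{2D+1-d}],$$
and likewise for Player 2. Compute a $\delta$-relative saddle point with $\delta=\epsilon/(20D)$. The range is at most $K^{4D}$, so Theorem 4 gives the stated cost.

Let $\rho=(1+\delta)/(1-\delta)<2$. Fix a node $h$ of Player 1 at level $d$. For $e\in E_h$, put $\tilde Q_e=(Cy)_e+\sum_{h'}B_{eh'}v_{h'}$. Condition (R1) gives the following implications.

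| If | then |
|---|---|
| $\tilde Q_e>\rho v_h$ | $x_e$ is at its floor |
| $v_h>\rho\tilde Q_e$ | $x_e$ is at its ceiling |
| $\mathrm{in}_h(x)>\rho\,\mathrm{out}_h(x)$ | $v_h$ is at its ceiling |
| $\mathrm{out}_h(x)>\rho\,\mathrm{in}_h(x)$ | $v_h$ is at its floor |

By the choice of intervals, $\mathrm{in}_h(x)$ is within a factor $K^{d-1}$ of $\mathrm{in}_h(\bar x)$, and $\tilde Q_e$ is within a factor $K^{2D-d}$ of $\bar Q_e$. The first fact has two consequences.

(i) If some $x_e$ with $e\in E_h$ is at its ceiling, then $\mathrm{out}_h(x)\ge(K/N)\,\mathrm{in}_h(x)$. So $v_h$ is at its floor.

(ii) If all these $x_e$ are at their floors, then $\mathrm{out}_h(x)\le\mathrm{in}_h(x)/K$. So $v_h$ is at its ceiling.

Suppose that $v_h$ is at its ceiling. An action minimizing $\bar Q_e$ then has $v_h\ge K\tilde Q_e$, so $x_e$ is at its ceiling, and (i) gives a contradiction. Suppose that $v_h$ is at its floor. Then $\tilde Q_e\ge Kv_h$ for all $e\in E_h$, so all $x_e$ are at their floors, and (ii) gives a contradiction.

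Hence $v_h$ is interior, and $\mathrm{in}_h(x)$ and $\mathrm{out}_h(x)$ are within a factor $\rho$. By (i) and (ii), no $x_e$ is at its ceiling and some $x_e$ is above its floor. Approve the actions that are above their floors. Then
$$v_h\le\rho\tilde Q_e\ \text{ for all }e\in E_h,\qquad \tilde Q_e\le\rho v_h\ \text{ for approved }e. \tag{7}$$

Output the policy $\sigma(e)=x_e/\mathrm{out}_h(x)$. The actions that are not approved have total probability at most $K^{-d}\,\mathrm{in}_h(\bar x)/\mathrm{out}_h(x)\le\rho/K\le\zeta$.

The argument for Player 2 exchanges the floor and ceiling of $w_k$ and uses an action maximizing $\bar Q_e$. It gives the same bounds on flows, together with $\tilde Q_e\le\rho w_k$ for all $e\in E_k$ and $w_k\le\rho\tilde Q_e$ for approved $e$. This proves (a).

For (b), induction from the root shows that the true flows of the output policies at level $d$ are within a factor $\rho^d$ of $x$ and $y$. By (7), both $\min_e\tilde Q_e$ and every average of $\tilde Q_e$ over approved actions are within a factor $\rho$ of $v_h$.

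Now evaluate against Player 2's true flow. By backward induction, the optimal value at a node $h$ of level $d$ is within a factor $\rho^{2D+1-d}$ of $v_h$. The same holds for the value of any policy that uses only approved actions. These two values are therefore within a factor $\rho^{4D}\le e^{0.41\epsilon}\le1+\epsilon$ of each other. Player 2 is treated in the same way. ∎

The bound does not depend on the numbers in $B$ or $C$. Trembles can be placed in $B$ through the affine map of Kroer et al. [2017], and chance probabilities go into $C$.

**Theorem 7.** Let $\Gamma$ have $N$ nodes and at most $D\ge1$ moves per player on any path. Let $l\ge0$ be any perturbation and $\zeta\in(0,1]$. In $O\big(ND^5\epsilon^{-2}\log^3(2N/(\epsilon\zeta))\big)$ operations one can compute a fully mixed profile of $\Gamma_l$ such that, at every information set $I$:

(a) the conditional regret is at most $\epsilon$;

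(b) if action $a$ is more than $\epsilon$ worse than another action, conditional on $I$ and with optimal continuation in $\Gamma_l$ after both, then $a$ has probability at most $l(I,a)+\zeta$.

*Proof.* Add 1 to all payments, so that they lie in $[1,2]$. For each player, create a node for every information set, with its usual actions. Also create a single-action node for every sequence. The empty sequence is the root.

Action $a$ at $I$ has weight 1 to the sequence node $Ia$. For each information set $I$ that immediately follows a sequence $q$, the action of $q$ has weight $1-L_I$ to $I$ and weight $l(I,a)$ to each $Ia$. Let $C$ be the sequence-form payoff matrix, placed on the actions of the sequence nodes. This DAG game has size $O(N)$ and depth at most $2D+1$. A sequence with no later information set leads to a leaf, so it has a positive entry of $C$.

Policies correspond bijectively to strategies of $\Gamma_l$ through
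$$\pi(I,a)=l(I,a)+(1-L_I)\,\sigma(I,a).$$
The flow at a sequence node is its realization probability under $\pi$, and its value is the usual counterfactual value. Let $\omega_I>0$ be the probability weight with which chance and the opponent reach $I$. The expected payment conditional on $I$ is
$$\frac1{\omega_I}\Big((1-L_I)V_I+\sum_al(I,a)V_{Ia}\Big)\in[1,2]. \tag{8}$$

Apply Theorem 6 with parameters $\epsilon/4$ and $\zeta'=\min\{\zeta,\epsilon/(2D)\}$. Condition one player's output policy on approved actions at every node. By Theorem 6(b) and (8), the conditioned policy has conditional regret at most $\epsilon/2$ against the opponent's output policy. From $I$ onward, the conditioned and the output policy can be coupled so that they differ with probability at most $D\zeta'\le\epsilon/2$. This proves (a).

For (b), take a policy that chooses a given approved action at $I$ and only approved actions afterward. By Theorem 6(b), its value at node $I$ is within a factor $1+\epsilon/4$ of the optimum, and both values are at most $2\omega_I$. Continuing optimally can only improve it. So every approved action is within $\epsilon/2$ of the best action, conditional on $I$. An action that is more than $\epsilon$ worse is therefore not approved, and has probability at most $l(I,a)+\zeta$. ∎

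With $l\equiv\xi$, this solves the perturbed game of Kroer et al. [2017] at every information set, and the bound is still independent of $\xi$. With $l=0$, part (a) bounds their refinement measure in the original game. Part (b) is then van Damme's condition for a $\zeta$-quasi-perfect profile, with tolerance $\epsilon$ in the payoff comparison. These are guarantees on incentives. They do not bound the distance to an exact EFPE or QPE.

Our method is sequential, while the usual FOMs update all coordinates together. The next result shows that this difference is hard to avoid. Its geometric weights follow the idea of Rubinstein's [1989] electronic mail game.

**Theorem 8.** Finding a profile with conditional regret at most $1/200$ at every information set is P-hard. This holds even for games with one chance move followed by at most one binary move per player.

*Proof.* We reduce from evaluating a circuit of two-input NOR gates, which is P-complete [Greenlaw et al., 1995]. On each wire leaving a gate $g$, insert a gate $\mathrm{OR}(g,g)$. Number all gates, including the inputs, in topological order. Each gate $g$ is an information set with actions $a_g\in\{0,1\}$. Player 2 owns the OR gates and Player 1 owns the rest, so every wire joins gates of different players.

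For each gate $g$, chance has two branches, each with probability proportional to $32^{-g}$. If $g$ is an input, only Player 1 moves on these branches. She gains $a_g/4$ if the input is true and $-a_g/4$ otherwise. For any other gate, the branches correspond to its two incoming wires $(g',g)$. On such a branch the owners of $g'$ and $g$ move, each knowing only her own gate, and Player 1 gains $a_g(\frac14-a_{g'})$. The game can be written down in logarithmic space.

We show by induction that each gate plays its Boolean value with probability at least $7/8$. Measure chance weights in units of $32^{-g}$. If $g$ is not an input, let $p,p'$ be the probabilities of action 1 at its predecessors. On the two branches of $g$, switching $a_g$ from 0 to 1 gains $\frac12-p-p'$ for Player 1 and the opposite for Player 2. By the induction hypothesis, these branches favor the correct action by at least $1/4$. The same is true for inputs.

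All branches of later gates have total weight at most $2/31$. The conditional advantage of the correct action is therefore at least
$$\frac{1/4-2/31}{2+2/31}>\frac1{12}.$$
After halving the payoffs and shifting them into $[0,1]$, the advantage exceeds $1/24$. Conditional regret at most $1/200$ then leaves probability less than $1/8$ on the wrong action. So the profile reveals the output of the circuit. ∎

On the same games, the excessive gap technique [Nesterov, 2005] finds an $\epsilon$-Nash equilibrium in $O(1/\epsilon)$ traversals. To see this, use the Euclidean norm weighted by the probabilities of the information sets. Both strategy spaces have diameter at most 1 in this norm, and the bilinear form has norm at most 1 by Cauchy–Schwarz.

## 6 Conclusion and future research

We gave a smoothing method that solves bilinear saddle-point problems over positive boxes to relative accuracy in every coordinate. Its cost is nearly linear, polylogarithmic in the range of the variables, and independent of the matrix entries. This extends nearly linear multiplicative approximation from packing and covering programs to arbitrary linear constraints. For zero-sum games on trees and DAGs of polylogarithmic depth, it gives good play at every decision point with nearly linear work, however unlikely the point is.

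Several questions remain. Our dependence on the accuracy is $\epsilon^{-2}$, while FOMs reach an additive gap at rate $\epsilon^{-1}$. An $\epsilon^{-1}$ version of Theorem 4 would give that rate for mixed packing and covering as well. We do not know whether the polynomial dependence on depth in Theorem 7 can be removed. Finally, we counted exact real operations and have not run experiments, so the method's behavior in floating-point arithmetic remains to be studied.
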